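# Nonparametric Lower Confidence Bounds for the Covariance Matrix: Guaranteed Coverage and the Normal Theory Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an explicit lower confidence bound, in the positive semidefinite order, for the covariance matrix of $n$ i.i.d. observations in $\mathbb R^d$. Its coverage is guaranteed for every $n\ge d+2$ and every distribution with finite second moments. The bound is a multiple of the sample covariance matrix if the hat matrix is entrywise close to a multiple of the identity, and it is zero otherwise. When $d/n\to\gamma\in(0,1)$, the check is passed with probability tending to one under a moment condition on projections. The condition covers log-concave distributions and independent coordinates with bounded moments of order greater than four. The multiple tends to $(1+\sqrt\gamma)^{-2}$, the constant of Roy's normal theory bound, which no method can improve. In contrast, when $d-n\to\infty$, no bound with guaranteed coverage retains a fixed positive fraction of the sample covariance matrix uniformly over normal distributions. The numerical constant in the check is far too small for practical sample sizes.

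**Key Words:** confidence bound; covariance matrix; hat matrix; largest root.

## 1 Introduction

Let $X_1,\dots,X_n$ be i.i.d. from a distribution $F$ on $\mathbb R^d$ with mean $\mu$ and covariance matrix $\Sigma=\Sigma(F)$. Let $\mathbf F$ be the class of all distributions with finite second moments. We call a data-dependent symmetric matrix $L$ *conservative* if

$$\inf_{F\in\mathbf F}\ Prob_F\{L\preceq\Sigma(F)\}\ge1-\alpha, \tag{1}$$

where $\preceq$ is the positive semidefinite order. Such a matrix bounds from below the variances of all linear combinations at once, including combinations selected after seeing the data. It therefore also bounds all eigenvalues of $\Sigma$ and all residual variances.

For $d=1$, Romano and Wolf (2001, Section 3.3) achieved (1) by minimizing the variance over a Kolmogorov-Smirnov band. Finite upper bounds over $\mathbf F$ are ruled out by the argument of Bahadur and Savage (1956); see Donoho (1988) on one-sided inference in general. In their simulations, Romano and Wolf found that their bound was very conservative, while the normal theory bound could undercover. This raises the question of how much guaranteed coverage has to cost relative to normal theory.

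The question is acute when $d/n\to\gamma>0$. Put $\hat\Sigma=n^{-1}\sum_i(X_i-\bar X)(X_i-\bar X)^T$. The normal theory bound of Roy (1957) divides $\hat\Sigma$ by a quantile of the largest root of $\Sigma^{-1}\hat\Sigma$. By Geman (1980), this bound is

$$\{(1+\sqrt\gamma)^{-2}+o(1)\}\,\hat\Sigma. \tag{2}$$

Over $\mathbf F$, no change of the constant can repair (2). For example, let $F$ be uniform on the $2d$ signed coordinate vectors. The number of observations on the most frequent axis tends to infinity, so the coverage of $c\hat\Sigma$ tends to zero for every $c>0$.

The largest root has been studied far beyond normality. Its limit is unchanged for i.i.d. coordinates with four moments (Yin, Bai and Krishnaiah, 1988) and for log-concave distributions (Chafaï and Tikhomirov, 2018). Tikhomirov (2018) bounds it up to constants under weak moment conditions. All these results make assumptions about $F$, so they do not give (1). Empirical Bernstein inequalities for the variance and for matrices (Martinez-Taboada and Ramdas, 2025, 2026) hold in finite samples. However, they require a known bound on the observations, and the matrix versions carry a logarithmic dimension factor. We know of no earlier conservative bound that attains (2).

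We show that the cost of guaranteed coverage changes completely at $\gamma=1$.

* There is an explicit conservative bound which, for $0<\gamma<1$, is of the form (2) with probability tending to one whenever $F$ satisfies the moment condition (11) below (Theorems 3.1 and 3.2). The condition is needed only for the size of the bound, not for its coverage.
* For $\gamma>1$, normal theory still gives (2). But no conservative bound dominates a fixed positive multiple of $\hat\Sigma$ with high probability uniformly over the normal family (Theorem 3.3).

The construction rests on the fact that the hat matrix can certify the largest root bound. Replacing a distributional assumption by a check on the sample is also the principle of testable learning (Rubinfeld and Vasilyan, 2023). The difficulty here is that the hat matrix describes the sample in the geometry of $\hat\Sigma$, and the relation of that geometry to $\Sigma$ is exactly what is in question. Moreover, most of $\Sigma$ may come from mass that is never observed. We deal with both problems by building, from $F$ alone, a map into $L^2(F)$ under which samples that pass the check become nearly orthogonal.

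Section 2 proves a general inequality for nearly orthogonal observations. Section 3 constructs the bound, proves its coverage, determines its size, and treats $d>n$. Section 4 concludes.

## 2 A General Inequality for Nearly Orthogonal Observations

Random subsets of nearly orthogonal vectors were studied by Bourgain and Tzafriri (1991) and Tropp (2008), who bound norms up to constants, and by Kunisky (2023), who finds the limiting spectrum for tight frames. We need the sharp constant that Marcus, Spielman and Srivastava (2015) obtain with positive probability, but we need it with high probability. The splitting in the next proof is modeled on the creation and annihilation operator representation of the Poisson process (Hudson and Parthasarathy, 1984).

**Lemma 2.1** *Let $x_1,\dots,x_N$ be vectors in a Hilbert space, $T_0\subset\{1,\dots,N\}$, $k$ a positive integer, and $M>0$. Assume that $\|\sum_{i\in T_0\cup T}x_i\otimes x_i\|\le M$ whenever $|T|\le k$. Let $I$ contain $T_0$ and, independently with probability $p\in(0,1)$, each other index. Then, for $\lambda>0$, with probability at least $1-kNe^{-\lambda}$, all $v$ satisfy*

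$$\Big(\sum_{i\in I}\langle x_i,v\rangle^2\Big)^{1/2}\le e^{(\lambda+2)/(4k)}\Big\{\Big(p\sum_{i=1}^N\langle x_i,v\rangle^2\Big)^{1/2}+M^{1/2}\|v\|\Big\}.$$

**Proof:** We may work in the span of the $x_i$, whose dimension is at most $N$. Put $\xi_i=1\{i\in I\}$, $S=\sum_i\xi_i\,x_i\otimes x_i$ and $V=p\sum_ix_i\otimes x_i$. For $T$ disjoint from $T_0$, the variables $\chi_T=\prod_{i\in T}(\xi_i-p)/\sqrt{p(1-p)}$ are orthonormal.

Let $f=\sum_{|T|\le k}f_T\chi_T$ be a vector-valued polynomial of degree at most $k$ in the $\xi_i$. For each $i$ write $f=f_i'+f_i''$, where $f_i'=\sum_{T\not\ni i}f_T\chi_T$ if $i\notin T_0$, and $f_i'=0$ if $i\in T_0$. Since $f_i'$ is independent of $\xi_i$, orthonormality gives

$$E\sum_i\xi_i\langle x_i,f_i'\rangle^2\le E\langle f,Vf\rangle .$$

Since $\xi_i\le1$, it also gives

$$E\sum_i\xi_i\langle x_i,f_i''\rangle^2\le\sum_T\sum_{i\in T_0\cup T}\langle x_i,f_T\rangle^2\le M\,E\|f\|^2 .$$

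For $0<t<1$ we have $(a+b)^2\le a^2/t+b^2/(1-t)$. Hence

$$E\langle f,Sf\rangle\le E\langle f,Q_tf\rangle,\qquad Q_t=\frac Vt+\frac M{1-t}\,\mathrm{Id}.$$

Put $W=Q_t^{-1/2}SQ_t^{-1/2}$. Take $f=Q_t^{-1/2}W^ke$ and sum over $e$ in an orthonormal basis, to obtain $E\,\mathrm{tr}\,W^{2k+1}\le E\,\mathrm{tr}\,W^{2k}$. Since $(2k+1)y^{2k}\le2ky^{2k+1}+1$ for $y\ge0$, it follows that $E\,\mathrm{tr}\,W^{2k+1}\le N$.

By Markov's inequality, with probability at least $1-kNe^{-\lambda}$ we have $S\preceq e^{\lambda/(2k)}Q_t$ for all $t=j/(k+1)$, $j=1,\dots,k$. Given $v\ne0$, put $a^2=\langle v,Vv\rangle$ and $b^2=M\|v\|^2$, with $a,b\ge0$, and choose $j$ with $j-1\le ka/(a+b)\le j$. Then $\langle v,Q_tv\rangle\le(1+1/k)(a+b)^2$, which proves the claim. ■

In the next result, near orthogonality is a property of the observed sample only. The proof uses a ghost sample (Vapnik and Chervonenkis, 1971) and a revealing procedure in the manner of Kleitman and Winston (1982). The graph of large inner products also appears in Tikhomirov (2018).

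**Proposition 2.1** *Let $Y_1,\dots,Y_n$ be i.i.d. in a separable Hilbert space, with $E\|Y_1\|^2<\infty$. Let $r,s>0$, and let $m\ge5$ and $\lambda\ge1$ be integers. Outside an event of probability at most $n^4e^{-\lambda}$, the condition*

$$\|Y_i\|^2\le r\ \text{ for all } i,\qquad|\langle Y_i,Y_j\rangle|\le s\ \text{ for all } i\ne j \tag{3}$$

*implies that, for all $v$,*

$$\Big(1-\frac2{\sqrt m}\Big)\Big(\sum_i\langle Y_i,v\rangle^2\Big)^{1/2}\le\big(nE\langle Y_1,v\rangle^2\big)^{1/2}+(r+2m^2\lambda s)^{1/2}\|v\|. \tag{4}$$

**Proof:** Put $M=r+2m^2\lambda s$. If $2m^2\lambda\ge n$, then (3) implies (4) by Gershgorin's theorem. So assume $2m^2\lambda<n$.

Extend the sample to $N=mn$ observations. Select a set $I$ by independent Bernoulli variables $\xi_i$ with mean $p=1/m$. We first condition on $Y_1,\dots,Y_N$.

Call an index *alive* if $\|Y_i\|^2\le r$ and $\xi_i$ has not been revealed to be zero. As long as two distinct alive indices have $|\langle Y_i,Y_j\rangle|>s$, take the first such pair and reveal both selectors. If both equal one, stop with *failure*. Given the past, each round fails with probability at least $p^2$. Hence the probability of completing $m^2\lambda$ rounds without failure is at most $e^{-\lambda}$.

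Suppose the procedure ends earlier, without failure. The set $T_0$ of revealed alive indices has at most $m^2\lambda$ elements, and the unrevealed selectors are still independent Bernoulli variables. By Gershgorin's theorem, Lemma 2.1 applies to the alive vectors with this $T_0$, this $M$, and $k=m\lambda$.

If $(Y_i)_{i\in I}$ satisfies (3), failure cannot occur and all of $I$ stays alive. Therefore, outside an event of probability at most $(kN+1)e^{-\lambda}$, condition (3) for $(Y_i)_{i\in I}$ implies that, for all $v$,

$$e^{-1/m}\Big(\sum_{i\in I}\langle Y_i,v\rangle^2\Big)^{1/2}\le\Big(\frac1m\sum_{i=1}^N\langle Y_i,v\rangle^2\Big)^{1/2}+M^{1/2}\|v\|. \tag{5}$$

Let $\pi$ be the probability that a sample of size $n$ satisfies (3) and violates (4). Since $n$ is the mode of $|I|$, we have $|I|=n$ with probability at least $1/(N+1)$. Given such an $I$, the selected sample satisfies (3) and violates (4) with probability $\pi$. In that case take the first violating $v$ in a countable dense set.

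The other $(m-1)n$ observations are independent of $v$. By Markov's inequality, with conditional probability at least $1/m$,

$$m^{-1}\sum_{i\notin I}\langle Y_i,v\rangle^2\le nE\langle Y_1,v\rangle^2,$$

where the expectation treats $v$ as fixed. Then (5) is violated, because $e^{-1/m}-m^{-1/2}\ge1-2m^{-1/2}$. Thus

$$\pi\le m(N+1)(kN+1)e^{-\lambda}\le4m^4\lambda n^2e^{-\lambda}\le n^4e^{-\lambda}.\qquad■$$

## 3 Explicit Bounds for the Covariance Matrix

### 3.1 Construction and Coverage

Assume $n\ge d+2$. Put $Z_i=(1,X_i^T)^T$ and $S=\sum_iZ_iZ_i^T$. When $S$ is nonsingular, the hat matrix $H$ has entries $H_{ij}=Z_i^TS^{-1}Z_j$. It is the orthogonal projection onto the space of vectors $(w(X_1),\dots,w(X_n))$ with $w$ affine. Write

$$\gamma_n=\frac{d+1}n,\qquad g=1-\gamma_n,\qquad D=H-\gamma_nI .$$

Fix $0<\epsilon\le1$, and set

$$\lambda=\lceil\log(n^7/\alpha)\rceil,\qquad\delta=10^{-25}\epsilon^{12}g^7\lambda^{-4}.$$

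Let $\mathcal A$ be the event that $S$ is nonsingular and $\max_{i,j}|D_{ij}|\le\delta$. The proposed bound is

$$L_n=\begin{cases}(1+\sqrt{\gamma_n}+\epsilon)^{-2}\,\hat\Sigma&\text{on }\mathcal A,\\0&\text{otherwise.}\end{cases} \tag{6}$$

It is nonrandomized, symmetric in the observations, and affine equivariant. It can be computed in $O(n^2d)$ arithmetic operations.

**Theorem 3.1** *For all $n\ge d+2$, $0<\alpha<1$ and $0<\epsilon\le1$, the bound $L_n$ satisfies (1).*

The proof requires some preparation. We may assume that $\mathcal A$ has positive probability, so that $\Sigma$ is nonsingular. We use the constants

$$B=\lceil4\cdot10^{22}\lambda^3g^{-6}\epsilon^{-12}\rceil,\qquad\ell=16B\lambda,\qquad\kappa=\frac7{\sqrt B},$$

$$\tau=\frac{100}{g^2B},\qquad A=\frac{30}g,\qquad\eta=5\tau\sqrt\ell=\frac{2000}{g^2}\sqrt{\frac\lambda B}.$$

Then $\delta\le g/(12\ell)$. The rows of $D$ sum to $g$, so $n\ge g/\delta\ge12\ell$. Consequently,

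$$\kappa\le\frac g2,\qquad\frac\delta g+\frac{2\kappa^2}{g^2}\le\tau\le\eta\le1,\qquad2\lambda\tau\le1,\qquad2Ae^{-\lambda}\le\eta. \tag{7}$$

Split the indices into fixed blocks $I_1,\dots,I_B$ of sizes $\lfloor n/B\rfloor$ or $\lceil n/B\rceil$. Note that $n/(2B)+1\le|I_b|\le2n/B$. Let $\mathcal G_0$ be the event that $\mathcal A$ holds and $\|D_{JJ}\|\le\kappa$ for every set $J$ of the form $I_b\cup\{i,j\}$. Here $D_{JJ}$ is a principal submatrix, and $i=j$ is allowed.

**Lemma 3.1** $Prob(\mathcal A\setminus\mathcal G_0)\le n^6e^{-\lambda}$.

**Proof:** Fix $b$. By exchangeability, we may fix a sample in $\mathcal A$ and let $I_b$ be a uniformly random set of its size. At the cost of a factor $n+1$ in probability, we may replace it by a Bernoulli set with $p=|I_b|/n\le2/B$.

Apply Lemma 2.1 to the columns of $H$, with $T_0=\{i,j\}$ and $k=\lceil\sqrt B\rceil\lambda$. Since $(k+2)\delta\le B^{-1/2}$, Gershgorin's theorem allows $M=\gamma_n+B^{-1/2}$. The lemma gives

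$$\|H_{JJ}\|\le e^{1/\sqrt B}\big(\sqrt{2/B}+\sqrt M\big)^2\le\gamma_n+\kappa.$$

The same argument for the projection $I-H$ gives $\|(I-H)_{JJ}\|\le g+\kappa$. Together these yield $\|D_{JJ}\|\le\kappa$. The total exceptional probability is at most $2Bn^2(n+1)kn\,e^{-\lambda}\le n^6e^{-\lambda}$. ■

We next leave out one block at a time. For $J=I_b\cup\{i\}$, put $S_{-J}=\sum_{h\notin J}Z_hZ_h^T$ and define the affine function

$$v_{ib}(x)=g\,(1,x^T)\,S_{-J}^{-1}Z_i ,$$

with $v_{ib}=0$ if $S_{-J}$ is singular. This function does not depend on the observations in $I_b\setminus\{i\}$.

**Fact 3.1** *On $\mathcal G_0$, for all $i$ and $b$:*

*(i) $|v_{ib}(X_h)-\gamma_n1\{h=i\}|\le\tau$ for every $h$;*

*(ii) $\sum_{h\in I_b\setminus\{i\}}v_{ib}(X_h)^2\le2\tau$;*

*(iii) $\sum_{h\in I_b\setminus\{i\}}\{v_{ib}(X_h)-D_{ih}/g\}^2\le\tau^2$.*

**Proof:** Since $\|H_{JJ}\|<1$, the matrix $S_{-J}$ is nonsingular. If $Z_J$ has rows $Z_h^T$, $h\in J$, then $S_{-J}^{-1}Z_J^T=S^{-1}Z_J^T(I-H_{JJ})^{-1}$. Hence $v_{ib}(X_h)=H_{hJ}\,a$, where $a=(I-D_{JJ}/g)^{-1}e_i$. The Neumann series gives

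$$|a-e_i|\le2\kappa/g,\qquad|a-e_i-D_{JJ}e_i/g|\le2\kappa^2/g^2 .$$

For $h\in J$, use $H_{JJ}a=\gamma_ne_i+(a-e_i)$. With (7), this proves (ii), (iii), and (i) for $h\in J$. For $h\notin J$, the row $H_{hJ}=D_{hJ}$ has norm at most $\kappa$, so $|v_{ib}(X_h)|\le\delta+2\kappa^2/g\le\tau$. ■

Equip $L^2(F)$ with the inner product $\langle f_1,f_2\rangle=n\int f_1f_2\,dF$. If $w$ is affine and $R$ is a Borel set with $nF(R)\le\ell$, we call $\tilde w=w1_{R^c}$ a *trimming* of $w$. Let $\mathcal W$ be the set of all trimmings of affine functions that have norm at most $A$. Define

$$\tilde v_{ib}=v_{ib}1\{|v_{ib}|\le\tau\},\qquad K_i=\sum_b\frac{|I_b|}n\,\tilde v_{ib}.$$

Let $\mathcal G$ be the event that $\mathcal G_0$ holds and that $nF\{|v_{ib}|>\tau\}\le\ell$ and $\|\tilde v_{ib}\|\le A$ for all $i,b$. On $\mathcal G$, each $K_i$ lies in the convex hull of $\mathcal W$.

**Lemma 3.2** $Prob(\mathcal G_0\setminus\mathcal G)\le n^2e^{-\lambda}$.

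**Proof:** Fix $i,b$ and condition on the observations outside $I_b\setminus\{i\}$. If $nF\{|v_{ib}|>\tau\}>\ell$, then Fact 3.1(i) holds with probability at most $e^{-\ell/(2B)}$.

If $\|\tilde v_{ib}\|>A$, the variables $\tilde v_{ib}(X_h)^2/\tau^2$, $h\in I_b\setminus\{i\}$, lie in $[0,1]$ and have total mean at least $A^2/(2B\tau^2)\ge4/\tau$. By Chernoff's inequality, Fact 3.1(ii) then holds with probability at most $e^{-1/(2\tau)}$.

Both bounds are at most $e^{-\lambda}$. Summing over $i$ and $b$ completes the proof. ■

The next lemma shows that $K_i$ approximately reproduces the value of an affine function at $X_i$, even after the function has been trimmed. This is what makes unobserved mass harmless. Conditional probabilities given $X_i,X_j$ are defined for all values by integrating out the other observations.

**Lemma 3.3** *Fix $i,j$, possibly equal, fix the values of $X_i,X_j$, and fix a trimming $\tilde w$ of an affine function $w$. Then*

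$$Prob\big\{\mathcal G_0\text{ and }|\langle K_i,\tilde w\rangle-w(X_i)|>\eta\|\tilde w\|\ \big|\ X_i,X_j\big\}\le e^{-2\lambda}.$$

**Proof:** Put $\omega=\|\tilde w\|$ and $u=\tilde w1\{|\tilde w|\le\omega/\sqrt\ell\}$. By Chebyshev's inequality, $nF\{u\ne w\}\le2\ell$. Let

$$U=\{i,j\}\cup\{h:u(X_h)\ne w(X_h)\},\qquad I_b'=I_b\setminus\{i,j\}.$$

Consider the statements

(a) $|U|\le6\ell$;

(b) $\sum_{h\ne i,j}u(X_h)^2\le2\omega^2$;

(c) $\big|\sum_{h\in I_b'}(\tilde v_{ib}u)(X_h)-|I_b'|\int\tilde v_{ib}u\,dF\big|\le\tau\omega\sqrt\ell/B$ for every $b$.

If $\omega=0$, then (b) and (c) are trivial. By Chernoff's inequality, (a) and (b) each fail with probability at most $e^{-\ell/3}$.

For (c), condition on the observations outside $I_b'$. The summands are then independent, are bounded by $\tau\omega/\sqrt\ell$, and have total variance at most $2\tau^2\omega^2/B$. Bernstein's inequality bounds the failure probability for one block by $2e^{-3\ell/(16B)}=2e^{-3\lambda}$. So (a)–(c) hold except with probability $(2B+2)e^{-3\lambda}\le e^{-2\lambda}$.

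Assume (a)–(c) and $\mathcal G_0$. The vector $\mathbf w=(w(X_h))_h$ satisfies $H\mathbf w=\mathbf w$. Hence

$$|\mathbf w_U|^2\le\|H_{UU}\|\,|\mathbf w|^2\le(\gamma_n+6\ell\delta)|\mathbf w|^2\le(1-g/2)|\mathbf w|^2 .$$

With (b), this gives $|\mathbf w|^2\le4\omega^2/g$. Also $D\mathbf w=g\mathbf w$, that is,

$$w(X_i)=\sum_hD_{ih}w(X_h)/g.$$

We turn the right side into $\langle K_i,\tilde w\rangle$ in five steps.

1. Drop the terms with $h\in U$. The error is at most $(\delta/g)\sqrt{6\ell}\,|\mathbf w|\le\omega/\sqrt{g\ell}$. Since $u$ vanishes wherever it differs from $w$, what remains is $\sum_b\sum_{h\in I_b'}D_{ih}u(X_h)/g$.
2. Replace $D_{ih}/g$ by $v_{ib}(X_h)$, which equals $\tilde v_{ib}(X_h)$ by Fact 3.1(i). By Fact 3.1(iii) and (b), the error is at most $\tau\omega\sqrt{2B}$.
3. Replace each block sum by $|I_b'|\int\tilde v_{ib}u\,dF$. By (c), the error is at most $\tau\omega\sqrt\ell$.
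4. Replace $|I_b'|$ by $|I_b|$, obtaining $\langle K_i,u\rangle$. The error is at most $2\tau\omega/\sqrt\ell$.
5. Replace $u$ by $\tilde w$. Since $|K_i|\le\tau$ and $n\int|\tilde w-u|\,dF\le\omega\sqrt\ell$, the error is at most $\tau\omega\sqrt\ell$.

Each error is at most $\tau\omega\sqrt\ell=\eta\omega/5$. ■

The function $K_i$ depends on the whole sample. To use Proposition 2.1, we need a function that depends on $X_i$ alone.

**Proposition 3.1** *There is a nonrandom measurable map $\phi:\mathbb R^d\to L^2(F)$, with $E\|\phi(X_1)\|^2<\infty$, such that:*

*(i) $\langle\phi(x),w\rangle=w(x)$ for every $x$ and every affine $w$;*

*(ii) on $\mathcal G$, outside an event of probability at most $2n^2e^{-\lambda}$,*

$$|\langle\phi(X_i),\phi(X_j)\rangle-\gamma_n1\{i=j\}|\le12\eta A\qquad\text{for all }i,j.$$

**Proof:** Call $x$ *typical* if $Prob(\mathcal G\mid X_i=x)\ge e^{-\lambda}$ for some $i$. Using the smallest such $i$, put

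$$c_x=E(K_i\mid\mathcal G,\ X_i=x).$$

For other $x$, put $c_x=0$. Then $c_x$ lies in the closed convex hull of $\mathcal W$, so $\|c_x\|\le A$. The probability that $\mathcal G$ holds and some observation is not typical is at most $ne^{-\lambda}$.

Let $x$ be typical, and let $\tilde w$ be any trimming of any affine $w$. Given $\mathcal G$ and $X_i=x$, the variable $\langle K_i,\tilde w\rangle$ is bounded in absolute value by $A\|\tilde w\|$. By Lemma 3.3, it is within $\eta\|\tilde w\|$ of $w(x)$ except with probability $e^{-\lambda}<1$. In particular, it is always within $(2A+\eta)\|\tilde w\|$ of $w(x)$. Taking expectations and using (7),

$$|\langle c_x,\tilde w\rangle-w(x)|\le(\eta+2Ae^{-\lambda})\|\tilde w\|\le2\eta\|\tilde w\|. \tag{8}$$

Inequality (8) is deterministic and holds for all trimmings. On $\mathcal G$, with $X_j$ typical, we may therefore apply it to each $\tilde v_{ib}$. Averaging over $b$ and using Fact 3.1(i),

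$$|\langle K_i,c_{X_j}\rangle-\gamma_n1\{i=j\}|\le2\eta A+\tau\le3\eta A. \tag{9}$$

We now replace $K_i$ by $c_{X_i}$. Fix typical values of $X_i,X_j$, and define for $f\in L^2(F)$

$$\psi(f)=E\Big[1_{\mathcal G}\,\big(|\langle K_i-c_{X_i},f\rangle|-3\eta A\big)_+\ \Big|\ X_i,X_j\Big].$$

For $f\in\mathcal W$, the integrand is at most $2A^2$. By Lemma 3.3 and (8), it vanishes except with probability $e^{-2\lambda}$. So $\psi\le2A^2e^{-2\lambda}$ on $\mathcal W$. Since $\psi$ is convex and continuous, the same bound holds at $f=c_{X_j}$. By Markov's inequality and (7), on $\mathcal G$ we have

$$|\langle K_i-c_{X_i},c_{X_j}\rangle|\le4\eta A \tag{10}$$

except with conditional probability $2Ae^{-2\lambda}/\eta\le e^{-\lambda}$. Combining (9) and (10), on $\mathcal G$ and outside an event of probability $(n+n^2)e^{-\lambda}$, all observations are typical and

$$|\langle c_{X_i},c_{X_j}\rangle-\gamma_n1\{i=j\}|\le7\eta A\qquad\text{for all }i,j.$$

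Finally, the affine functions form a $(d+1)$-dimensional subspace of $L^2(F)$. Let $w_x$ be the element of this subspace that represents the linear functional $w\mapsto w(x)-\langle c_x,w\rangle$, and set $\phi(x)=c_x+w_x$. Then (i) holds. Also $\|\phi(x)\|$ grows at most linearly in $|x|$, so it is square integrable.

For typical $x$, (8) with no trimming gives $\|w_x\|\le2\eta$. Passing from $c$ to $\phi$ thus changes each inner product by at most $4\eta A+4\eta^2\le5\eta A$. This proves (ii). ■

**Proof of Theorem 3.1:** Apply Proposition 2.1 to the i.i.d. vectors $\phi(X_i)$, with $s=12\eta A$, $r=\gamma_n+s$ and $m=\lceil144/\epsilon^2\rceil$. The choice of $B$ gives

$$(2m^2\lambda+1)s\le(5\cdot10^4\lambda\epsilon^{-4})(3.6\cdot10^{-6}\epsilon^6/\lambda)\le\epsilon^2/4 .$$

By Lemmas 3.1 and 3.2 and Propositions 2.1 and 3.1, inequality (4) holds on $\mathcal A$ outside an event of probability at most

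$$(n^6+n^4+3n^2)e^{-\lambda}\le n^7e^{-\lambda}\le\alpha .$$

For $a\in\mathbb R^d$, take the function $w(x)=a^T(x-\mu)$ as the vector $v$ in (4). By Proposition 3.1(i),

$$\sum_i\langle\phi(X_i),w\rangle^2\ge n\,a^T\hat\Sigma a,\qquad nE\langle\phi(X_1),w\rangle^2=\|w\|^2=n\,a^T\Sigma a .$$

Therefore, for all $a$,

$$(1-\epsilon/6)\,(a^T\hat\Sigma a)^{1/2}\le(1+\sqrt{\gamma_n}+\epsilon/2)\,(a^T\Sigma a)^{1/2}.$$

Since $(1-\epsilon/6)(1+\sqrt{\gamma_n}+\epsilon)\ge1+\sqrt{\gamma_n}+\epsilon/2$, we get $L_n\preceq\Sigma$. Outside $\mathcal A$ this relation is trivial. ■

### 3.2 Size of the Bound

Now let $d$ and $F$ depend on $n$, keep $\alpha$ fixed, and take $\epsilon=1/\log n$. Suppose that $\Sigma$ is nonsingular and that $X_1=\mu+\Gamma Y$, where $\Gamma$ is a square matrix and $Y$ has mean zero and identity covariance. Assume there are constants $q>2$, $0\le\theta<1-1/q$ and $C$, not depending on $n$, such that

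$$\big(E\big|\,|PY|^2-r\big|^q\big)^{1/q}\le Cr^\theta\quad\text{for every orthogonal projection $P$ of rank }r\ge1. \tag{11}$$

Two standard families satisfy (11).

* If $Y$ has independent coordinates with uniformly bounded moments of order $2q>4$, it holds with $\theta=1/2$ (Bai and Silverstein, 2010, Lemma B.26).
* If $Y$ is log-concave, it holds with $\theta=5/6$ and $q=7$. This follows by integrating the bound of Guédon and Milman (2011), $Prob\{\big||PY|-\sqrt r\big|\ge t\sqrt r\}\le C\exp(-c\sqrt r\min(t,t^3))$.

**Theorem 3.2** *Assume (11) and $d/n\to\gamma\in(0,1)$.*

*(i) $Prob_F(\mathcal A)\to1$. Hence $L_n$ is of the form (2) with probability tending to one.*

*(ii) If $L$ is any lower bound with coverage at least $1-\alpha$ at these distributions, and $c>(1+\sqrt\gamma)^{-2}$, then $\limsup Prob_F\{L\succeq c\hat\Sigma\}\le\alpha$.*

We use two published results. They concern the sum of $N$ independent copies of $ZZ^T$, where $Z\in\mathbb R^p$ has mean zero and identity covariance, and $p/N\to\rho\in(0,1)$.

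* (Bai and Zhou, 2008.) Suppose $E|Z^TMZ-\mathrm{tr}M|^2=o(p^2)$ for matrices $M$ of bounded norm. Then the spectral distribution of the sum divided by $N$ converges to the Marchenko-Pastur law, whose support is $[(1-\sqrt\rho)^2,(1+\sqrt\rho)^2]$.
* (Chafaï and Tikhomirov, 2018, Theorem 1.5.) Suppose the variables $(a^TZ)^2$, $|a|=1$, are uniformly integrable. Suppose also that $Prob\{|PZ|^2-r\ge f_1(r)r\}\le f_2(r)$ for all projections of rank $r$, where $f_1\le1$ and $f_2$ are fixed functions tending to zero. Then the expected smallest eigenvalue of the sum is at least $(1-o(1))(\sqrt N-\sqrt p)^2$.

**Proof of Theorem 3.2:** By affine invariance we may take $X_1=Y$, so that $EZ_1Z_1^T=I$. A matrix $0\preceq M\preceq I$ is an average of its spectral projections. So (11) and Minkowski's inequality give, with a new constant,

$$\big(E|Z_1^TMZ_1-\mathrm{tr}M|^q\big)^{1/q}\le C(\mathrm{rank}\,M)^\theta,\qquad E|a^TZ_1|^{2q}\le C|a|^{2q}. \tag{12}$$

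The cross term with the constant coordinate is controlled by the case $r=1$ of (11).

Multiplying $Z_1$ by an independent random sign centers it without changing $Z_1Z_1^T$. By (12), both cited results apply. The smallest eigenvalue divided by $N$ is thus at most $(1-\sqrt\rho)^2+o_P(1)$ and has expectation at least $(1-\sqrt\rho)^2-o(1)$. It is uniformly integrable, being at most the normalized trace. It therefore converges in probability to $(1-\sqrt\rho)^2$.

Split the sample into a fixed number $B_0$ of nearly equal groups, with $1-2/B_0>\gamma$, and apply this conclusion after deleting any two groups. With probability tending to one, all the matrices $S_{-i}^{-1}$ and $S_{-\{i,j\}}^{-1}$ then have norm at most $C/n$. Let $\zeta>0$ be small.

For the diagonal, $H_{ii}=t_i/(1+t_i)$ with $t_i=Z_i^TS_{-i}^{-1}Z_i$. By (12),

$$Prob\{|t_i-\mathrm{tr}S_{-i}^{-1}|>n^{-\zeta},\ \|S_{-i}^{-1}\|\le C/n\}=O(n^{q(\theta-1+\zeta)})=o(1/n).$$

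Also $0\le\mathrm{tr}S_{-i}^{-1}-\mathrm{tr}S^{-1}\le\|S_{-i}^{-1}\|$. So the $H_{ii}$ are all within $O_P(n^{-\zeta})$ of one another, and hence of their average $\gamma_n$. (Anatolyev and Yaskov, 2017, give related results on the diagonal.)

For $i\ne j$, the deletion formula gives $|H_{ij}|\le|Z_i^TS_{-\{i,j\}}^{-1}Z_j|$. Given that $\|S_{-\{i,j\}}^{-1}\|\le C/n$, the $2q$-th moment of the right side is $O(n^{-q})$ by (12). It therefore exceeds $n^{-\zeta}$ with probability $o(n^{-2})$.

Thus $\max_{i,j}|D_{ij}|=O_P(n^{-\zeta})$, whereas $\delta$ is of order $(\log n)^{-16}$. This proves (i).

For (ii), centering is a rank one change, so the spectrum of $\hat\Sigma$ also has the Marchenko-Pastur limit. Hence $Prob\{c\hat\Sigma\preceq\Sigma\}\to0$. Outside that event, $L\succeq c\hat\Sigma$ implies that $L$ fails to cover. ■

For normal data, $d$ may come closer to $n$. In that case $H-n^{-1}\mathbf 1\mathbf 1^T$ is a uniformly distributed projection of rank $d$ on $\mathbf 1^\perp$. Concentration on the sphere and polarization give $\max_{i,j}|D_{ij}|=O_P(\sqrt{\log n/n})$. So $Prob(\mathcal A)\to1$ as long as $d\le n-n^{14/15}$.

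### 3.3 Dimension Larger than the Sample Size

When $d>n$, the normal theory bound remains available, but it has no conservative counterpart.

**Theorem 3.3** *Let $d>n\ge2$, and let $L$ be any bound satisfying (1), possibly randomized. For every $c>0$,*

$$\inf_F\ Prob_F\{L\succeq c\hat\Sigma\}\le\alpha+2\exp\big(-\min\{c(d-n)/3,\ n/2\}\big),$$

*where the infimum is over nonsingular normal distributions.*

**Proof:** Put $r=d-n$ and $t=\min\{cr/3,n/2\}$. For an $r\times n$ matrix $G$, let $X=(U,\,GU+W)$, where $U\sim N(0,I_n)$ and $W\in\mathbb R^r$ are independent. Under $F_G$, the vector $W$ is standard normal, so $F_G$ is a nonsingular normal distribution. Under $F_G'$, the vector $W$ is a uniformly chosen signed coordinate vector with probability $t/n$, and zero otherwise.

Under $F_G'$, each coordinate of $W$ is a linear function of $X$ with variance $t/(nr)$. The $n$ sampled values of $W$ are all equal with probability at most $(1-t/n)^n+(t/n)^n\le2e^{-t}$. Otherwise, some coordinate takes nonconstant integer values, so its sample variance is at least $(n-1)/n^2\ge1/(2n)$. Since $c/(2n)>t/(nr)$, we then have $c\hat\Sigma\not\preceq\Sigma$. Hence, for every $G$,

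$$Prob_{F_G'}\{L\succeq c\hat\Sigma\}\le\alpha+2e^{-t}. \tag{13}$$

Now give $G$ independent $N(0,\sigma^2)$ entries. The data are $(\mathbf U,\,G\mathbf U+\mathbf W)$, where $\mathbf U$ is an almost surely nonsingular $n\times n$ matrix. Given $\mathbf U$ and $\mathbf W$, adding $\mathbf W$ amounts to shifting $G$ by $\mathbf W\mathbf U^{-1}$. The effect of a fixed shift vanishes in total variation as $\sigma\to\infty$. By dominated convergence, the total variation distance between the mixtures of $F_G^n$ and of $(F_G')^n$ therefore tends to zero. Averaging (13) over $G$ and letting $\sigma\to\infty$ completes the proof. ■

## 4 Conclusions

We have given a lower confidence bound for the covariance matrix whose coverage is guaranteed over all distributions with finite second moments. Measured by the fraction of $\hat\Sigma$ that a bound retains, this guarantee costs nothing to first order when $d/n\to\gamma\in(0,1)$ and (11) holds. When $d-n\to\infty$, it leaves no positive fraction uniformly over normal distributions.

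The constants have not been optimized, and (6) is nonzero only for sample sizes far beyond those met in practice. It is also zero when the leverages are unequal, as they typically are for scale mixtures of normal distributions. Usable constants, a sharp bound for unequal leverages, and the remaining window around $d=n$ are left open.
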